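# Lower Bounds for the p-Centdian Problem on Paths and Trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** The p-centdian problem asks for p points of an n-node network that minimize the sum of a weighted center objective and a weighted median objective. Tamir, Pérez-Brito, and Moreno-Pérez solved it in $O(pn^3)$ time on paths and $O(pn^6)$ time on trees by trying every candidate radius, and asked whether this enumeration can be avoided. We show that an $O(p^cn^{3-\varepsilon})$ algorithm for paths, for any constants $c$ and $\varepsilon>0$, would decide the satisfiability of general Boolean formulas of size $m$ in $\nu$ variables in $2^{(1-\delta)\nu}m^{O(1)}$ time, for some $\delta>0$. With p part of the input, so would an $O(n^{4-\varepsilon})$ algorithm for the node-restricted problem on trees, or an $O(n^{5-\varepsilon})$ algorithm for the unrestricted one. We also prove, with no complexity assumption, that $n^{3-\varepsilon}$, $n^{4-\varepsilon}$, and $n^{5-\varepsilon}$ are respective worst-case lower bounds on the size of linear programs in which the median weights enter only the objective. The same bounds hold for dynamic programs that take minima and sums in a pattern independent of these weights.

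## 1. INTRODUCTION

A planner who places facilities on a network usually cares both about the total travel of the customers and about the travel of the worst served one. The first concern leads to the p-median problem and the second to the p-center problem. Halpern [10] combined the two criteria in the centdian model.

Each criterion alone is easy on a tree. The weighted p-center problem takes $O(n\log n)$ time (Wang and Zhang [19]). The p-median problem takes $O(pn^2)$ time (Tamir [17]), and $O(pn)$ time on a path (Hassin and Tamir [11]). The known algorithms for the combination are much slower. In this paper, we ask whether they have to be.

Let $T=(V,E)$ be a tree with nodes $v_1,\dots,v_n$ and positive edge lengths. Node $v_i$ has nonnegative weights $u_i$ and $w_i$. For a set $X$ of points on the edges, let $d(X,v_i)$ be the distance from $v_i$ to the nearest point of $X$, and put

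$$C(X)=\max_i u_id(X,v_i),\qquad M(X)=\sum_i w_id(X,v_i).$$

The (continuous) *p-centdian problem* is to minimize $C(X)+M(X)$ over sets of p points. The *discrete* problem requires $X\subseteq V$.

Tamir, Pérez-Brito, and Moreno-Pérez [18] gave the first polynomial algorithm. They showed that

$$g(r)=r+\min\{M(X)\mid C(X)\le r,\ |X|=p\}$$

has a minimizer in an explicit set $R$, of size $O(n^3)$ on trees and $O(n^2)$ on paths, and they evaluated $g$ throughout $R$. This takes $O(pn^6)$ time on trees, $O(pn^4)$ in the discrete case, and $O(pn^3)$ on paths. They closed by asking whether some property of $g$ makes the full enumeration unnecessary. Kalcsics et al. [13] and Kalcsics [12] extended the approach to certain ordered median objectives, in which a node has a single weight. We know of no published improvement of the three bounds for the doubly weighted model.

We show that the exponent 3 on paths cannot be lowered, even at the price of any polynomial factor in p, unless the satisfiability of general Boolean formulas can be decided exponentially faster than by exhaustive search. This holds for both the continuous and the discrete problem, with all $u_i$ equal. Under the same proviso, and with p part of the input, the exponent on trees is at least 4 in the discrete case and at least 5 in the continuous case.

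Such bounds have usually been based on the 3SUM, all-pairs shortest paths, or strong exponential time hypotheses. The first two have been refuted [3], and disproofs of the exponential time hypothesis are reported in [15]. We use none of these hypotheses. The reported satisfiability algorithms concern clauses of bounded width, and we know of no comparable algorithm for general formulas. Basing lower bounds on general formulas was proposed by Abboud et al. [2]. By their results, the speedup in question would imply that $\mathrm{E}^{\mathrm{NP}}$ has no formulas of size $2^{o(\nu)}$ on inputs of length $\nu$.

We also obtain the exponents 3, 4, and 5 unconditionally for linear programs and for a class of dynamic programs that contains the main algorithm of [18]. On paths, this second result holds for a sufficiently large constant p, depending on the desired accuracy in the exponent.

## 2. BOUNDING THE COMPLEXITY OF THE p-CENTDIAN PROBLEM

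In this section, we state a representation theorem and derive both lower bounds from it. The theorem itself is proved in Sections 3 and 4. We name the three models after their exponents:

- *Model 3:* the continuous or the discrete problem on a path, with all $u_i$ equal.
- *Model 4:* the discrete problem on a tree.
- *Model 5:* the continuous problem on a tree.

Roughly speaking, we show that an instance of Model $k$ can search through almost $n^k$ objects and run a computation on each.

Write $[q]=\{0,\dots,q-1\}$. Fix $k\in\{3,4,5\}$ and an integer $\ell\ge2$, on which implied constants may depend. For an integer $B\ge2$, an *array* is a $k\times\ell$ matrix $\xi$ with entries in $[B]$. A column has $A=B^k$ possible values.

A *scan* consists of $m$ rounds and positive integers $\sigma_0=1,\sigma_1,\dots,\sigma_m$. Round $\mu$ specifies

- a column index $i_\mu\in[\ell]$ and a numbering of the column values by $[A]$;
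- a nondecreasing map $\pi_\mu$ from $[A\sigma_{\mu-1}]$ onto $[\sigma_\mu]$;
- an integer cost function $f_\mu$ on $[A\sigma_{\mu-1}]$.

Given an array $\xi$, set $e_0=0$ and

$$e'_\mu=Ae_{\mu-1}+(\text{number of the value in column } i_\mu),\qquad e_\mu=\pi_\mu(e'_\mu).$$

The cost of $\xi$ is $F(\xi)=\sum_\mu f_\mu(e'_\mu)$. Let $\sigma=\max_\mu\sigma_\mu$, and let $\bar F$ be a positive integer with $\bar F\ge\sum_\mu\max|f_\mu|$.

**Theorem 2.1.** *For every scan, one can construct an instance of Model $k$ with $n=O(\sigma m^{\ell+2}B^{\ell+7})$ nodes, and a number $\zeta$, such that:*

1. *The optimal value is $\zeta+\min_\xi F(\xi)$.*
2. *Each array $\xi$ has a feasible set $X_\xi$ with $C(X_\xi)+M(X_\xi)=\zeta+F(\xi)$.*
3. *The tree, its lengths, $u$, $p$, and the sets $X_\xi$ depend on the cost functions only through $\bar F$.*

*The data are rationals of $O(\log(n\bar F))$ bits and are computed in $n\log^{O(1)}(n\bar F)$ time. For $k=3$, we have $p=8m+18$, and one instance serves both versions of the model.*

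### 2.1. Running Time

A *formula* of size $m$ is a binary tree of AND and OR gates with literals at its $m$ leaves.

**Theorem 2.2.** *Let $0<\varepsilon\le1$ and $c$ be constants. Suppose that, for rational data of $O(\log n)$ bits, either version of Model 3 is solvable in $O(p^cn^{3-\varepsilon})$ time, or that Model $k\in\{4,5\}$ is solvable for all p in $O(n^{k-\varepsilon})$ time. Then the satisfiability of formulas of size $m$ in $\nu$ variables can be decided in $2^{(1-\varepsilon/10)\nu}m^{O(1)}$ time.*

*Proof.* Take $\ell=\lceil70/\varepsilon\rceil$ and $B=2^{\lceil\nu/(k\ell)\rceil}$. Regard the variables as bits of the entries of an array.

Evaluate the formula in postfix order with a stack, always treating the larger subformula first. The stack height is then at most $1+\log_2m$. Read the stack as a binary number whose least significant bit is the top.

Round $\mu$ pushes the $\mu$th literal and executes the gates that directly follow it. It reads the column containing that literal's variable, and numbers first the values that make the literal false. The push is then a nondecreasing surjection. So is each gate, since AND maps $00,01,10,11$ to $0,0,0,1$, and OR maps them to $0,1,1,1$. (A related noncrossing evaluation of formulas appears in Barrington et al. [4].)

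We obtain a scan with $\sigma\le2m$. Let $f_m=1-\pi_m$, and let the other costs vanish. The formula is satisfiable if and only if the optimal value in Theorem 2.1 is $\zeta$. Finally, $n\le2^{(\nu/k)(1+7/\ell)}m^{O(1)}$ and $(1-\varepsilon/k)(1+7/\ell)\le1-\varepsilon/10$. ∎

### 2.2. Linear and Dynamic Programs

Fix the tree, its lengths, $u$, and $p$, and let $\mathrm{opt}(w)$ be the optimal value. A *linear formulation* is a polyhedron $\mathcal P$ with affine functions $\phi_0,\dots,\phi_n$ such that

$$\min_{\mathcal P}\Big(\phi_0+\sum_iw_i\phi_i\Big)=\mathrm{opt}(w)\quad\text{for all }w\ge0.\tag{1}$$

Its size is the number of inequalities defining $\mathcal P$. A *pure dynamic program* is a circuit that computes $\mathrm{opt}(w)$ from arbitrary affine functions of $w$, using binary minimum and sum gates. Its size is the number of gates. The algorithm in Sections 2 and 3 of [18] is of this kind, since neither $R$ nor the pattern of its recursion depends on $w$.

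**Theorem 2.3.** *For every $\varepsilon>0$ and $k\in\{3,4,5\}$, there are networks in Model $k$ with arbitrarily large $n$, together with $u$ and $p$, for which every linear formulation and every pure dynamic program has size at least $n^{k-\varepsilon}$. For $k=3$, p depends only on $\varepsilon$.*

The proof combines the covering argument of Yannakakis [20], the quadratic used by Fiorini et al. [9], and sunflowers in the manner of Razborov [16].

*Proof.* We first turn a circuit into a linear formulation of twice its size, as in Martin et al. [14]. Give each wire a nonnegative variable. The *load* of an input or gate is the sum of the variables on its outgoing wires, and the output has load 1. Require the two variables entering a minimum gate to add up to its load, and those entering a sum gate each to equal its load. Minimize the load-weighted sum of the inputs.

At each gate, load times value is at most the wire-weighted sum of the arguments. Equality holds throughout if each minimum gate uses only a smallest argument. Summing over the gates proves (1). It therefore suffices to treat linear formulations.

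View an array as a set of $\ell$ pairs (column index, column value). Mark each of the $\ell A$ possible pairs independently with probability $1/2$, and let

$$F(\xi)=(\text{number of marked elements of }\xi-1)^2.$$

This is a sum of bounded integer functions of two columns each. It is the cost of a scan with two rounds per pair of columns: the first stores one column, and the second charges the cost and resets $e_\mu$ to 0. Here $m$ and $\bar F$ are constants, and $\sigma=A$. Theorem 2.1 gives a single network, with $n=O(B^{\ell+12})$, on which only $w$ depends on the marking.

Take a linear formulation and add a new nonnegative variable to each $\phi_i$. This preserves (1) and adds $n+1$ inequalities. The image of $\mathcal P$ under $(\phi_0,\dots,\phi_n)$ now contains every vector

$$(C(X_\xi),d(X_\xi,v_1),\dots,d(X_\xi,v_n)).$$

Otherwise, a nonnegative linear functional would strictly separate this vector from the image. Since $\phi_0$ is bounded below, its coefficient could be made positive, contradicting (1). Fix a preimage $q_\xi\in\mathcal P$ of each such vector. It lies in the optimal face exactly when $\xi$ minimizes $F$.

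For an inequality $e$, let $\mathcal X_e$ be the set of arrays $\xi$ for which $e$ is strict at $q_\xi$. Let $E_e$ be the event that no member of $\mathcal X_e$ has exactly one mark.

For a fixed $\xi$, with probability at least $2^{-\ell-1}$, $\xi$ has no mark and some value of the first column is marked. Then $\min F=0<F(\xi)$. Hence some inequality $e$ is strict at $q_\xi$ and holds with equality on the whole optimal face, which implies $E_e$. Therefore,

$$\sum_e\sum_{\xi\in\mathcal X_e}\Pr[\xi\text{ has no mark, and }E_e]\ge2^{-\ell-1}A^\ell.\tag{2}$$

Put $t=\lceil\ell2^\ell\ln A\rceil$. By Erdős and Rado [8], any family of more than $\ell!\,t^\ell$ sets of size $\ell$ contains a *sunflower* of $t+1$ sets, that is, $t+1$ sets whose pairwise intersections all coincide. So at most $\ell!\,t^\ell$ members of $\mathcal X_e$ lie in no such sunflower within $\mathcal X_e$.

Suppose that $\xi$ does lie in one, and condition on $\xi$ having no mark. The other $t$ sets then have exactly one mark independently, each with probability at least $2^{-\ell}$. The term of $\xi$ in (2) is thus at most $(1-2^{-\ell})^t\le A^{-\ell}$.

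Each inner sum in (2) is therefore at most $1+\ell!\,t^\ell$, and there are $\Omega(B^{k\ell}/\log^\ell B)$ inequalities. Choose $\ell$ large in terms of $\varepsilon$, and let $B$ grow. ∎

## 3. REALIZING CELL PROGRAMS ON A NETWORK

We now introduce an intermediate problem that separates the geometry from the arithmetic. All its data are integers.

A *cell* has a finite ordered set of states and a cost for each state. It also has a *left port* and a *right port*, which are strictly increasing functions of the state. A *program* consists of a real variable $\rho$, a coefficient $\Lambda>0$, and a tree whose vertices are cells. Each edge, called a *link*, is directed. It reads a number $x$ from its first cell and a number $x'$ from its second, each being a specified port with a specified sign. There are two kinds of links:

- A *product link* has cost $-\lambda xx'$, where $\lambda>0$. Its ports are bounded in absolute value by a parameter $N$.
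- A *radius link* has a finite set $I$ and a number $\kappa\ge1$. It imposes the constraints
$$\min\{v-x,\;x'-v\}\le\kappa\rho\quad\text{for all }v\in I.$$

The task is to choose the states and $\rho$ to minimize $\Lambda\rho$ plus all costs. In a *path program*, the tree is a directed path, and each link reads the right port of its first cell and the left port of its second, with plus signs. In addition, all $\kappa$ equal 1 and some $I$ is nonempty.

In an *extended program*, we require $\rho\ge0$ and allow two more features:

- A *fork* is a vertex of the tree with a variable $\theta$ in a finite set $S$ and a real variable $h\le3D$. Its cost is $-Wh$, with the same $W>0$ for all forks. It has exactly two links. Both are radius links directed to it from cells, and they read $x'=h+\theta$ and $x'=h-\theta$.
- The *exchange* is a single variable $q\in\{0,\dots,P\}$ with cost $W'q(x-x')+\psi(q)$. Here $x$ and $x'$ are two specified ports, $W'>0$, and $\psi$ is convex and nondecreasing.

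Throughout, $D\ge1$ bounds the absolute values of all ports and of all elements of the sets $I$ and $S$. The *size* of a program is the total number of states and of such elements, plus $P$, plus $N$ for each product link. A feasible solution is *tight* if $|h|\le D$ in every fork and $\rho$ cannot be decreased with the other variables fixed.

A p-centdian instance *realizes* a program if, for some $\zeta$:

1. Each tight solution of value $\Phi$ determines p points with objective $\zeta+\Phi$. They are nodes if there is no fork.
2. No set of p points has objective less than $\zeta$ plus the optimum of the program.

### 3.1. Windows and Corridors

We first replace each port by a real variable in $[-D,D]$. Extend the cost of a cell by piecewise linear interpolation in its left port, keeping it constant beyond the extreme values. Replace $-\lambda xx'$ by

$$\tfrac{\lambda}{2}\big(\mathrm{sq}(x)+\mathrm{sq}(x')-\mathrm{sq}(x+x')\big),$$

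where sq is the convex piecewise linear interpolant of the square at the integers of $[-2N,2N]$, with its end pieces extended.

Consider a cell with port values $(a_t,b_t)$, $t=1,\dots,s$. Put $\varphi(x)=\sum_t|x-a_t|$, $\tilde\varphi(x')=\sum_t|x'-b_t|$, and $\lambda_t=2t-1-s$. The slopes of $\varphi$ on the two sides of $a_t$ are $\lambda_t-1$ and $\lambda_t+1$. Hence

$$\varphi(x)-\varphi(a_t)-\lambda_t(x-a_t)\ge|x-a_t|,$$

and likewise for $\tilde\varphi$. Consequently,

$$\varphi(x)+\tilde\varphi(x')+\min_t\{-\varphi(a_t)-\tilde\varphi(b_t)-\lambda_t(x+x'-a_t-b_t)\}\tag{3}$$

vanishes at each pair $(a_t,b_t)$ and is at least the rectilinear distance to the nearest such pair.

For every cell, add $\omega$ times (3) to the objective. Here $\omega$ exceeds $\Lambda$ plus the sum of the Lipschitz constants of the other terms in the port variables. Move each cell to its nearest pair, and increase $\rho$ by the total displacement. This preserves feasibility and does not increase the objective. The relaxed program therefore has the same optimum as the original.

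By the choice of $\omega$, the sum of $\omega\varphi$ and the interpolated cell cost is convex. Apart from $\Lambda\rho$, forks, and the exchange, the objective thus consists of piecewise linear terms of two types. There is a convex function of each port variable, and a concave function of $x+x'$ for each cell and each product link.

Represent each port variable by a segment $[-D,D]$, its *window*, in which all port values are nodes. For the pair $x,x'$ of each cell, and of each link between cells, join the end where $x=D$ to the end where $x'=-D$ by a path, its *corridor*. The corridor has length $2\kappa L-2D$ for a radius link and $2L_0-2D$ otherwise. The parameters $L_0$ and $L$ are chosen below.

Measure positions $v$ in a corridor from its midpoint toward its second window. With facilities at $x$ and $x'$, the distance from position $v$ to the nearer one is $\kappa L$ or $L_0$, respectively, plus

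$$\min\{v-x,x'-v\}=\tfrac12(x'-x)-\tfrac12|x+x'-2v|.$$

We place nodes and $w$-weights as follows, merging coincident nodes:

- For a radius link, put a node of weight 0 at each position $v\in I$.
- Write a concave term as an affine function minus $\sum_ic_i|x+x'-y_i|$, with $c_i\ge0$ and $|y_i|\le2D$. Put weight $2c_i$ at position $y_i/2$.
- Write a convex term as an affine function plus $\sum_ic_i|x-x_i|$, with $c_i\ge0$. Put weight $c_i$ at $x_i$ in the window.
- For a remaining linear term $\lambda x$, put weight $|\lambda|$ at $-D$ if $\lambda>0$, and at $D$ otherwise.
- Add a weight $\Omega$ at both ends of every window.

With one facility in each window, these weights reproduce the convex and concave terms up to a constant. Let $W_0$ bound the total $w$-weight other than the weights $\Omega$.

We choose $\omega$, $W_0$, and all later parameters from an upper bound on the absolute cell costs, and we keep nodes of weight 0. The cell costs themselves then affect only $w$ and $\zeta$. Each parameter can be taken polynomial in the size and the magnitude of the data.

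### 3.2. Path Programs

**Lemma 3.1.** *A path program is realized on a path whose number of nodes is linear in its size, with all $u_i$ equal and p twice the number of cells.*

*Proof.* Set $u_i=\Lambda$, $L_0=10pD$, $L=2L_0$, and $\Omega=22(\Lambda+W_0)$.

Suppose that $X$ has one point in each window. Every node is served from its own window or from a window adjacent to its corridor. Nodes of the sets $I$ are at distance at least $L-2D$ from $X$, and all others are at distance at most $L_0+2D$. Thus $C(X)=\Lambda(L+\rho)$, where $\rho$ is the least feasible value. The objective is a constant plus the value of the relaxed program. It is at most

$$2p\Omega D+(\Lambda+W_0)(L+2D)\le3p\Omega D.$$

An optimal set must therefore have a point within $3pD$ of every window. Windows are at least $18pD$ apart, so these are p distinct points, and each serves both ends of its window. If one lies at distance $\delta>0$ outside its window, moving it to the nearest end saves $2\Omega\delta$ and loses at most $(\Lambda+W_0)\delta$. Hence an optimal set has one point in each window. ∎

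### 3.3. Extended Programs

**Lemma 3.2.** *An extended program is realized on a tree whose number of nodes is linear in its size.*

*Proof.* Set $L_0=10D$ and $\Omega=\Lambda+W_0$, where $W_0$ also counts the leaf weights introduced next. Choose $H$, then $\Theta$, and then $L$ sufficiently large. We call a quantity *bounded* if it has a bound independent of these three. Put $r_0=\Lambda L$.

Represent a fork by a segment $[-D,D]$, its *spine*. At each $\theta\in S$, attach an edge of length $\Theta/W$, called a *leg*, whose leaf has $w$-weight $W$. The corridors reading $h+\theta$ and $h-\theta$ end at $-D$ and $D$, respectively. Shorten each by $H$ on the side of the spine. A facility at height $H+h$ in leg $\theta$ is then at distance $\kappa L+x'-v$ from position $v$, as before.

For the exchange, attach $P$ legs at the end $-D$ of the window of $x$, with lengths

$$(\Theta+\psi(i)-\psi(i-1))/W',\qquad i=1,\dots,P.$$

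Attach $P$ legs of length $\Theta/W'$ at the end $-D$ of the window of $x'$. All these leaves have $w$-weight $W'$. Add $-W'Px'$ to the convex term of $x'$.

Let $b$ be the number of forks. Let p be the number of windows, plus $P+1$, plus the total number of legs in forks. Finally, join the center of a star with $p+1$ unit edges to an end of some window, by an edge of length $L$. The star has no $w$-weight.

The $u$-weights are $\Lambda/\kappa$ on the sets $I$, $r_0/D$ at window midpoints, $r_0/(H+2D)$ at spine midpoints, $r_0$ at the leaves of the star, and 0 elsewhere.

Given a tight solution, place facilities at the port values and at the center of the star. In each fork, place one at height $H+h$ in leg $\theta$, and one at every other leaf. Place one at every exchange leaf, except the $q$ shortest legs of the first family and $P-q$ legs of the second.

Each fork then costs $\Theta-WH-Wh$. The exchange leaves cost

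$$P\Theta+W'PD+\psi(q)-\psi(0)+W'q(x-x')+W'Px'.$$

Also, $C(X)=r_0+\Lambda\rho$. This proves the first requirement. It also shows that the optimal value is at most

$$r_0+(b+P)\Theta-bWH+\text{a bounded quantity}.\tag{4}$$

Now let $X$ be optimal. Some edge of the star contains no facility, except possibly at the center, so $C(X)\ge r_0$. By (4), $C(X)/r_0$ tends to 1 as $L$ grows. Hence $X$ has a point within $2D$ of each window midpoint, one within $H+3D$ of each spine midpoint, and one within 3 of the center of the star. These points are distinct. We call them *residents*.

Call a leg *occupied* if it contains a facility at height greater than $H+4D$. No resident occupies a leg, so at least $b+P$ legs are unoccupied. Each of their leaves costs at least $\Theta-\max\{W,W'\}(H+4D)$. For large $\Theta$, (4) forces exactly $b+P$ unoccupied legs. Thus every nonresident occupies a leg of its own. The base of that leg is closer to a resident, so the nonresident serves only the leaf, and by optimality it lies there.

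Consider a fork with $j$ unoccupied legs. If its resident lies in one of them, the saving at that leaf is offset by the extra cost at any second unoccupied leaf. The fork therefore costs at least $j\Theta$, unless $j=1$ and the resident lies in the unoccupied leg. In that case it costs at least $\Theta-W(H+3D)$. Each unoccupied exchange leaf costs at least $\Theta-W'D$.

For large $H$, (4) now forces every fork to have exactly one unoccupied leg, containing its resident at a height $H+h$ with $h\le3D$. Exactly $P$ exchange legs are then unoccupied. If $q$ of them belong to the first family, they cost at least as much as its $q$ shortest legs.

If the resident of a window lies at distance $\delta>0$ outside it, moving it to the nearest end again saves $2\Omega\delta$ and loses at most $(\Lambda+W_0)\delta$. So each such resident lies in its window. With $\rho=(C(X)-r_0)/\Lambda$, we obtain a feasible solution of the relaxed program of value at most $C(X)+M(X)-\zeta$. ∎

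## 4. ENCODING A SCAN

To prove Theorem 2.1, we express a scan as a program. A cell cannot hold a whole array, since it has only slightly more than $B^\ell$ states. Instead, successive cells hold successive linear combinations of the rows. They behave like a chain of springs, whose common tension carries one row along the entire chain without any inner cell storing it.

### 4.1. A Chain of Integers

Name the rows of an array $a,t,c_1,\dots,c_{k-2}$. Each round is divided into $2k-2$ *steps*, labeled by the linear forms

$$\begin{aligned}&t,\ c_1,\ t,\ t&&\text{if }k=3,\\&t,\ t+c_1,\ t-c_1,\ \dots,\ t+c_{k-2},\ t-c_{k-2},\ t&&\text{if }k=4,5.\end{aligned}$$

Let $J=(2k-2)m$, let $G_j$ be the form of step $j$, and put $Y_j=a+G_1+\dots+G_j$. The coefficients of $Y_j$ are nonnegative and sum to at most $J+1$. Set

$$Q=(J+1)B,\qquad U=\ell BQ^{\ell+1},\qquad K=2\sigma A,\qquad N=KU.$$

The *code* of a row $a\in[B]^\ell$ is

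$$\langle a\rangle=\sum_{i\in[\ell]}a_iQ^i+Q^\ell\|a\|^2.$$

The value of $Y_j$ at the codes of the rows lies in $[U]$. No carries occur in the lowest $\ell$ digits in base $Q$, so digit $i\in[\ell]$ is the value of $Y_j$ at column $i$. Moreover,

$$\langle a\rangle+\langle c\rangle=2\langle a'\rangle\quad\text{implies}\quad a=c=a'.\tag{5}$$

Indeed, the equation gives $a+c=2a'$ and $\|a\|^2+\|c\|^2=2\|a'\|^2$, whence $\|a-c\|=0$. This device is due to Behrend [5]. For its use in reductions see [1], and for arithmetic progressions as a source of hardness see [7].

For $j=0,\dots,J$, we define a set $Z_j\subseteq[N]$ of numbers $z_j=Ky_j+s_j$ with $y_j\in[U]$:

- For $j=0$, $y_0$ is a code and $s_0=0$.
- If step $j$ ends round $\mu$, then $s_j\in[\sigma_\mu]$.
- For the other steps of round $\mu$, $s_j\in[A\sigma_{\mu-1}]$. In addition, digit $i_\mu$ of $y_j$ must equal the value of $Y_j$ at the column value numbered $s_j\bmod A$.

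The *rule* of step $j$ is $s_{j-1}=\lfloor s_j/A\rfloor$ at the first step of a round, $s_j=\pi_\mu(s_{j-1})$ at the last, and $s_j=s_{j-1}$ otherwise. We claim that there are integer functions $\chi_j,\chi'_j$ with

$$(s_j-s_{j-1})^2+\chi_j(s_{j-1})+\chi'_j(s_j)\ge0,\tag{6}$$

with equality exactly when the rule holds.

Each rule has the form $s'=\pi(s)$, in one direction or the other, for a nondecreasing surjection $\pi$ between integer intervals. Define $\Psi(0)=0$ and $\Psi(s+1)-\Psi(s)=\pi(s)+\pi(s+1)$. For fixed $s'$, the increments of $\Psi(s)-2ss'$ are negative before the interval $\pi^{-1}(s')$, zero within it, and positive after it. Subtracting the minimum over $s$ gives an expression of the form (6), as claimed.

For an integer $G$, define the *defect*

$$\delta_j(G)=(z_j-z_{j-1}-KG)^2+\chi_j(s_{j-1})+\chi'_j(s_j).$$

With $i=y_j-y_{j-1}-G$, it equals $Ki(Ki+2(s_j-s_{j-1}))$ plus the left side of (6). Since $2|s_j-s_{j-1}|<K$, the defect is a nonnegative integer. It vanishes exactly when $y_j-y_{j-1}=G$ and the rule holds.

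Let $f(z)$ be the sum over the rounds of $f_\mu(s_{j-1})$, where $j$ is the last step of round $\mu$.

**Lemma 4.1.** *Let $\xi$ be an array, and evaluate each $G_j$ at the codes of its rows. Exactly one $z\in Z_0\times\dots\times Z_J$ has $y_0=\langle a\rangle$ and $\delta_j(G_j)=0$ for all $j$. It satisfies $f(z)=F(\xi)$.*

*Proof.* Zero defects force $y_j$ to be the value of $Y_j$ at the codes. They also force the numbers $s_j$ to be equal over all steps of round $\mu$ but the last. Their common residue modulo $A$ names a column value. By the definition of $Z_j$, this value agrees with column $i_\mu$ of $\xi$ under each of the corresponding forms $Y_j$.

The differences of these forms span $t,c_1,\dots,c_{k-2}$, so the forms span all $k$ coordinates. The named value is therefore that of column $i_\mu$. By induction, $s_j=e'_\mu$ within round $\mu$ and $s_j=e_\mu$ at its end. Conversely, these values belong to the sets $Z_j$ and have zero defects. ∎

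We call this $z$ the *sequence of $\xi$*. In each model, we will build a program of size $O(JN)=O(\sigma m^{\ell+2}B^{\ell+7})$. It has a cell with state set $Z_j$ for each $j$, and its objective is

$$\Phi=f(z)+\omega_1\Phi_0+\omega_2\Pi.$$

Here $|\Phi_0|$ is bounded by an integer $\bar\Phi$ polynomial in $JN$, and two properties hold:

**(a)** Every feasible solution has $\Pi\ge0$. If $\Pi<1$, then $\Phi_0$ is a nonnegative integer, and it vanishes only if $z$ is the sequence of an array.

**(b)** The sequence of each array extends to a tight solution with $\Phi_0=\Pi=0$, independently of the costs $f_\mu$.

Take $\omega_1=2\bar F$ and $\omega_2=2\bar F(1+\bar\Phi)$. By (a), a feasible solution whose $z$ is not the sequence of an array has $\Phi\ge\bar F$. If $z$ is the sequence of $\xi$, then $\Phi\ge F(\xi)$, and by (b) equality is attained. Theorem 2.1 then follows from Lemmas 3.1 and 3.2. It remains to build the programs.

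Let $\gamma=2U+1$. A *grid link* is a radius link with $\kappa=1$ and $I=\{i\gamma\mid i\in\mathbb Z,\ |i|\le3N\}$. We use it in two ways, with $z,z'$ integers.

First, if $(x,x')=(2\gamma z,2\gamma z')$ and $|z+z'|\le3N$, its constraints amount to

$$\rho\ge\gamma(z'-z).\tag{7}$$

This holds because $\min\{v-x,x'-v\}$ is largest at the midpoint $v=\gamma(z+z')$.

Second, if $(x,x')=(-(2z+1)\gamma,b)$, with $0\le z\le N$ and $0\le b\le\gamma$, they amount to

$$\rho\ge\gamma z+b.\tag{8}$$

Indeed, $v=-z\gamma$ gives this value, larger $v$ decrease $x'-v$, and smaller $v$ have $v-x\le\gamma z$. By symmetry, (8) also applies to $(x,x')=(-b,(2z+1)\gamma)$.

### 4.2. The Program for Paths

Let $k=3$ and $D=4\gamma N$. The cells are listed below from left to right. Greek letters in the first column range over codes. The two ports of each cell are monotone in the same direction, so its states can be ordered as required.

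| State | Left port | Right port | Link to the next cell |
|---|---|---|---|
| $\eta$ | $-(2K\eta+1)\gamma$ | the same | grid |
| $\tau$ | $U-\tau$ | $-\tau$ | product |
| $z_0,\dots,z_J$ | see below | see below | product after $z_J$ |
| $\tau'$ | $\tau'$ | $\tau'-U$ | grid |
| $\eta'$ | $(2K\eta'+1)\gamma$ | the same | radius, $I=\emptyset$ |
| $\eta''$ | $-(2K\eta''+1)\gamma$ | the same | grid |
| $\tau''$ | $U-\tau''$ | $-\tau''$ | product |
| $\alpha$ | $\alpha$ | $2\gamma K\alpha$ | grid |
| $\alpha'$ | $4\gamma K\alpha'$ | the same | none |

A step labeled $c_1$ is a grid link between the ports $2\gamma z_{j-1}$ and $2\gamma z_j$. All other ports of the cell $z_j$ equal $z_j$, and the steps labeled $t$ are product links. There are $4m+9$ cells, so $p=8m+18$. Define

$$\begin{aligned}\Phi_0={}&\sum_{j:\,G_j=t}\big[(z_j-z_{j-1})^2+\chi_j(s_{j-1})+\chi'_j(s_j)\big]\\&+2K\tau z_0-2K\tau'z_J+3mK^2\tau^2+2mK^2\tau''\alpha.\end{aligned}$$

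Every mixed term has the form $-\lambda xx'$, with $\lambda>0$, on one of the product links.

Put $\hat\rho=\gamma K\eta+U-\tau$, and define $\hat\rho'$ and $\hat\rho''$ likewise from the primed variables. Each of these integers determines its pair of codes. Let $\Delta$ range over the $m$ differences $z_j-z_{j-1}$ at steps labeled $c_1$ and the number $K(2\alpha'-\alpha)$. By (7) and (8), the constraints are $\rho\ge\hat\rho,\hat\rho',\hat\rho''$ and $\rho\ge\gamma\Delta$ for each $\Delta$. Define

$$\Pi=(\rho-\hat\rho)+(\rho-\hat\rho')+(\rho-\hat\rho'')+\sum_\Delta\big[2(\rho-\hat\rho)-\gamma(\Delta-K\eta)\big].$$

This is a positive multiple of $\rho$ plus cell costs.

Consider one bracket, and put $i=\Delta-K\eta$. If $i\le0$, the bracket is at least $\gamma|i|$. If $i\ge1$, then $\rho-\hat\rho\ge\gamma i-U$, so the bracket is at least $\gamma i-2U\ge1$. Thus $\Pi\ge0$.

Suppose that $\Pi<1$. Then $\hat\rho=\hat\rho'=\hat\rho''$, so the three pairs of codes agree. Also, every $\Delta$ equals $K\eta$. In particular, $2\alpha'-\alpha=\eta$, and (5) gives $\alpha=\eta$. The $3m$ differences at steps labeled $t$ sum to $z_J-z_0-mK\eta$. Expanding the squares therefore gives

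$$\Phi_0=\sum_{j:\,G_j=t}\delta_j(\tau).$$

The remaining steps have $\delta_j(\eta)=0$, since $z_j-z_{j-1}=K\eta$. Lemma 4.1 now proves (a).

For (b), set $\tau,\tau',\tau''$ to $\langle t\rangle$, set $\eta,\eta',\eta'',\alpha,\alpha'$ to $\langle c_1\rangle$, and take $\rho=\hat\rho$. This proves Theorem 2.1 for $k=3$.

### 4.3. The Programs for Trees

On a tree, the exchange supplies the row $t$, and the radius supplies all the rows $c_i$.

A *selector* is a subprogram that holds codes $\eta_1,\dots,\eta_{k-2}$ and offers one prescribed code as a port, its *output*. It has a penalty $\Pi_0$, consisting of a positive multiple of $\rho$ plus cell and fork costs. For an injective integer function $\hat\rho(\eta_1,\dots,\eta_{k-2})\ge0$, common to all selectors, we require

$$\Pi_0\ge|\rho-\hat\rho|\quad\text{for every feasible solution}.\tag{9}$$

We also require that every choice of codes extend to a tight solution with $\rho=\hat\rho$ and $\Pi_0=0$.

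*Selectors for $k=4$.* Keep $D=4\gamma N$. Take cells with ports $(\eta_1,(2\eta_1+1)\gamma)$ and $(\eta_2,\eta_2)$. Join them by a grid link reading $x=-(2\eta_1+1)\gamma$ and $x'=\eta_2$. By (8), we may take $\hat\rho=\gamma\eta_1+\eta_2$ and $\Pi_0=\rho-\hat\rho$.

*Selectors for $k=5$.* Here a facility balances two customers of unequal $u$-weight while lying off the path between them. This is the configuration responsible for the cubic part $R_3$ of the set $R$ in [18].

Put $\Gamma=13KU^3$, $D=2\Gamma U^3$, and $\hat\rho=U^2\eta_1+U\eta_2+\eta_3$. Let $(\alpha,\beta)=(\eta_3,U\eta_2)$ if the output is $\eta_3$, and $(\alpha,\beta)=(U\eta_2,\eta_3)$ otherwise.

One cell has ports $\eta_1$ and $(2\eta_1+1)\Gamma U^2$. A second cell has as ports the code that defines $\alpha$ and the number $\Gamma(\alpha-1)$. The third code is held by a fork, with $\theta=-\Gamma\beta/2$. The two links are:

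1. $x=\Gamma(\alpha-1)$, $x'=h+\theta$, $\kappa=1$, and $I$ is the set of possible values of $\Gamma\alpha$.
2. $x=-(2\eta_1+1)\Gamma U^2$, $x'=h-\theta$, $\kappa=\Gamma+1$, and $I=\{-i\Gamma U^2\mid i\in[U]\}$.

Define

$$E_1=\rho+\Gamma\alpha-h-\theta,\qquad E_2=(\Gamma+1)\rho-\Gamma U^2\eta_1-h+\theta,\qquad\Pi_0=E_1+E_2.$$

The fork enters $\Pi_0$ only through $-2h$, and $E_2-E_1=\Gamma(\rho-\hat\rho)$. We check (9) in three cases.

- If $\rho\le\hat\rho$, then $(\Gamma+1)\rho\le(\Gamma+1)(U^2(\eta_1+1)-1)<\Gamma U^2(\eta_1+1)$. The last number is $v-x$ for $v=-\eta_1\Gamma U^2$ in link 2. Hence $E_2\ge0$, and $\Pi_0\ge\Gamma(\hat\rho-\rho)$.
- If $\hat\rho\le\rho<\Gamma$, take $v=\Gamma\alpha$ in link 1. Since $v-x=\Gamma>\rho$, we get $E_1\ge0$. Hence $\Pi_0\ge\Gamma(\rho-\hat\rho)$.
- If $\rho\ge\Gamma$, then $h\le3D$ gives $\Pi_0\ge2\rho+\Gamma^2-13\Gamma U^3\ge2\rho\ge|\rho-\hat\rho|$.

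For the second requirement, take $\rho=\hat\rho$ and $h=\hat\rho+\Gamma\alpha-\theta\in[0,D]$. Then $E_1=E_2=0$. In each link, the element $v$ used above and all larger ones satisfy $x'-v\le\kappa\rho$. The smaller ones satisfy $v-x\le0$ in link 1, and $v-x\le\eta_1\Gamma U^2\le\kappa\rho$ in link 2. The solution is therefore feasible, and link 1 prevents any decrease of $\rho$.

*The chain.* Give each cell $z_j$ two ports equal to $z_j$, and join consecutive cells by product links. Let $P$ be the largest code, and let $\psi_0$ interpolate the square linearly between consecutive codes. Then $\psi_0$ is convex and nondecreasing. Between consecutive codes $q'$ and $q''$, we have

$$\psi_0(q)-q^2=(q-q')(q''-q).$$

For integer $q$, this is a nonnegative integer that vanishes only at codes.

For each step with $G_j=t+\epsilon_jc_i$, where $\epsilon_j=\pm1$, create two selectors that output their $i$th code. Call the outputs $o_j$ and $o'_j$. Attach them to $z_j$ and $z_{j-1}$, respectively, by product links with the signs needed below. Let $\Pi$ be the sum of all selector penalties, and define

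$$\begin{aligned}\Phi_0={}&\sum_{j=1}^J\big[(z_j-z_{j-1})^2+\chi_j(s_{j-1})+\chi'_j(s_j)\big]+2Kq(z_0-z_J)+JK^2\psi_0(q)\\&+\sum_{j:\,G_j\ne t}\big[-2K\epsilon_jo_jz_j+2K\epsilon_jo'_jz_{j-1}+K^2o_j^2\big].\end{aligned}$$

The terms containing $q$ form the exchange.

By (9), $\Pi\ge0$. If $\Pi<1$, all selectors have the same $\hat\rho$, and hence the same codes. Evaluate $G_j$ at $t=q$ and $c_i=\eta_i$. The terms $\pm c_i$ cancel in each round, so $\sum_j(G_j-q)=0$. Expanding the squares gives

$$\Phi_0=\sum_{j=1}^J\delta_j(G_j)+JK^2(\psi_0(q)-q^2).$$

This vanishes only if $q$ is a code and all defects are zero, so Lemma 4.1 proves (a). For (b), take $q=\langle t\rangle$ and give every selector its tight solution with $\eta_i=\langle c_i\rangle$.

There are no forks when $k=4$, so in that case the sets $X_\xi$ consist of nodes. This completes the proof of Theorem 2.1. ∎

## 5. FINAL REMARKS

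On a path, one evaluation of $g$ takes $O(pn+n\log n)$ time [11, 18]. Theorem 2.2 therefore gives a conditional negative answer to the question of [18] for paths. Unless formula satisfiability admits the stated speedup, no algorithm can manage with $p^{O(1)}n^{2-\varepsilon}$ evaluations and $p^{O(1)}n^{3-\varepsilon}$ other work, whereas the whole set $R$ has only $O(n^2)$ elements.

The exponent 3 is attained on paths uniformly in p. We have

$$r+\sum_i\max\{0,u_id(X,v_i)-r\}\ge C(X),$$

with equality at $r=C(X)$. For each $r\in R$, it thus suffices to solve a p-median problem with unimodal piecewise linear costs and $O(n)$ breakpoints. Chen and Xu [6] do this in $n^{1+o(1)}$ time, for a total of $n^{3+o(1)}$. Under the same proviso, trees are therefore harder than paths by a factor of $n^{2-o(1)}$ when p is part of the input.

Some gaps remain. For p of order $n$, the algorithms of [18] on trees take $O(n^5)$ time in the discrete case and $O(n^7)$ in the continuous case, against our exponents 4 and 5. We do not know whether paths admit linear formulations of size $p^{O(1)}n^{3+o(1)}$. Finally, p grows with the formula in Theorem 2.2, so that theorem does not exclude a subcubic algorithm on paths for each fixed p.

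## REFERENCES

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay, SETH-based lower bounds for subset sum and bicriteria path. *Proc. SODA* (2019) 41–57.

[2] A. Abboud, T. D. Hansen, V. Vassilevska Williams, and R. Williams, Simulating branching programs with edit distance and friends, or: A polylog shaved is a lower bound made. *Proc. STOC* (2016) 375–388.

[3] J. Alman and V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783 (2026).

[4] D. A. M. Barrington, C.-J. Lu, P. B. Miltersen, and S. Skyum, Searching constant width mazes captures the AC⁰ hierarchy. *Proc. STACS* (1998) 73–83.

[5] F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* **32** (1946) 331–332.

[6] Y. Chen and C. Xu, Unimodal-cost k-median on a line. *Proc. ESA*, LIPIcs **388** (2026) Article 79.

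[7] B. Dudek, N. Fischer, G. Gokaj, C. Jin, M. Künnemann, X. Mao, and M. Redžić, Classifying identities: Subcubic distributivity checking and hardness from arithmetic progression detection. arXiv:2603.28843 (2026).

[8] P. Erdős and R. Rado, Intersection theorems for systems of sets. *J. London Math. Soc.* **35** (1960) 85–90.

[9] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM* **62** (2015) Article 17.

[10] J. Halpern, The location of a center-median convex combination on an undirected tree. *J. Reg. Sci.* **16** (1976) 237–245.

[11] R. Hassin and A. Tamir, Improved complexity bounds for location problems on the real line. *Oper. Res. Lett.* **10** (1991) 395–402.

[12] J. Kalcsics, Improved complexity results for several multifacility location problems on trees. *Ann. Oper. Res.* **191** (2011) 23–36.

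[13] J. Kalcsics, S. Nickel, and J. Puerto, Multifacility ordered median problems on networks: A further analysis. *Networks* **41** (2003) 1–12.

[14] R. K. Martin, R. L. Rardin, and B. A. Campbell, Polyhedral characterization of discrete dynamic programming. *Oper. Res.* **38** (1990) 127–138.

[15] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch, ETH is dead, long live SH. arXiv:2611.02650 (2026).

[16] A. A. Razborov, Lower bounds on the monotone complexity of some Boolean functions. *Soviet Math. Dokl.* **31** (1985) 354–357.

[17] A. Tamir, An $O(pn^2)$ algorithm for the p-median and related problems on tree graphs. *Oper. Res. Lett.* **19** (1996) 59–64.

[18] A. Tamir, D. Pérez-Brito, and J. A. Moreno-Pérez, A polynomial algorithm for the p-centdian problem on a tree. *Networks* **32** (1998) 255–262.

[19] H. Wang and J. Zhang, An $O(n\log n)$-time algorithm for the k-center problem in trees. *SIAM J. Comput.* **50** (2021) 602–635.

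[20] M. Yannakakis, Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* **43** (1991) 441–466.
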